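\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RCM}{\mathsf{RCM}}
\newcommand{\ReSync}{\mathsf{ReSync}}
\newcommand{\SpectrIn}{\mathsf{SpectrIn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\so}{\operatorname{SO}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sk}{\operatorname{skew}}
\newcommand{\Qr}{\operatorname{Qr}}

\title{ReSync as Perturbed Consensus: A Short Proof of\\ Linear Convergence for Robust Rotation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li, and So showed that their Riemannian subgradient method $\ReSync$ recovers $n$ rotations from randomly corrupted relative measurements at the linear rate $1-pq/16$, provided that $p^7q^2=\Omega(\log n/n)$. Here $q$ is the probability that a pair is observed and $p$ is the probability that an observation is correct. This work gives a short proof of that theorem. We first control the spectral initialization by substituting the eigenvector equation into itself twice, with no auxiliary eigenproblems. We next show that an iteration of $\ReSync$ is a Euclidean consensus step on the graph of correct observations, up to a small disturbance. An elementary deterministic argument then shows that such a step contracts. Weak sharpness of the objective is never needed, and the only probabilistic tool is the matrix Bernstein inequality.
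\end{abstract}

\section{Introduction}

Robust rotation synchronization asks for unknown rotations $X_1^\star,\dots,X_n^\star\in\so(d)$, given relative measurements of which some are missing and some are wrong:
\begin{equation}\label{eq:model}
Y_{ij}=\begin{cases}
X_i^\star X_j^{\star\top}, & (i,j)\in\calA,\\
O_{ij}, & (i,j)\in\calE\setminus\calA,\\
0, & (i,j)\notin\calE.
\end{cases}
\end{equation}
The set $\calE$ consists of the observed pairs, $\calA\subseteq\calE$ consists of the correctly observed pairs, and the $O_{ij}\in\so(d)$ are outliers. In the random corruption model ($\RCM$), a pair is observed with probability $q$, an observation is correct with probability $p$, and the outliers are uniformly distributed.

\medskip\noindent\textbf{Related works.}
Wang and Singer \cite{WS} proposed the least-unsquared formulation
\begin{equation}\label{eq:problem}
\min_{X\in\so(d)^n}\ f(X):=\sum_{(i,j)\in\calE}\|X_iX_j^\top-Y_{ij}\|_F
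\end{equation}
and proved exact recovery for its semidefinite relaxation. Liu, Li, and So \cite{LLS} attacked \eqref{eq:problem} directly with $\ReSync$ and obtained the theorem that we reprove. Theirs is the only proof of it that we know. It has three parts. The initialization is analyzed through the Davis--Kahan theorem and $n$ leave-one-out eigenproblems, following \cite{ZB,Ling}. The objective $f$ is shown to be weakly sharp, by counting common neighbors and bounding a quadratic form built from the outliers. Finally, the iterates are confined to shrinking Euclidean and blockwise neighborhoods, which takes a second analysis of the outliers and a partition of the nodes into three classes.

We keep three ideas from \cite{LLS}: tracking a Euclidean and a blockwise error together, comparing each outlier term of the subgradient with its value at the ground truth (their Lemma 10), and justifying the sign test by the distance between the two components of $\operatorname{O}(d)$ (their Lemma 5). All three are worked out below, and no result of \cite{LLS} is assumed.

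Our other tools also have precedents. The eigenvector expansion is a truncated form of the Neumann trick; see Eldridge, Belkin, and Wang \cite{EBW}. Consensus by subgradient descent on graph total variation was studied in \cite{BBJ,ZYB}. Passing from cuts to sums of distances is a standard device in metric embedding \cite{LLR}. The analysis of geometrically decaying subgradient steps is classical \cite{Goffin}.

\medskip\noindent\textbf{Main contributions.}
We prove \cite[Theorem 1]{LLS} with the same algorithm, sampling condition, probability, error bounds, and rate; see Theorem~\ref{thm:main}. There are three steps.
\begin{enumerate}[label=(S.\arabic*),itemsep=0pt]
\item \emph{Initialization.} Three terms of an expansion give a blockwise bound on the initial error. No separate Euclidean bound is required; see Theorem~\ref{thm:init}.
\item \emph{Reduction to consensus.} The outliers, the tangent projection, and the retraction together amount to one small disturbance at each node; see Theorem~\ref{thm:reduction}.
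\item \emph{Convergence analysis.} A disturbed consensus step contracts both errors. This uses one spectral bound on the graph and one inequality about two points in a ball; see Theorem~\ref{thm:contraction}.
\end{enumerate}
The main saving comes from (S.2). The outliers enter the analysis of the iterations only once, and the contraction argument involves neither $f$ nor rotations. The disturbance also covers the second-order retraction error, which is dropped in \cite{LLS}. Since we measure errors from the arithmetic mean of the blocks, we never have to follow the optimal global rotation from one iterate to the next.

\medskip\noindent\textbf{Notation.}
Throughout, $n,d\ge2$. We write $X=(X_1;\dots;X_n)\in\R^{nd\times d}$ and $\overline X=\frac1n\sum_iX_i$. The neighbors of $i$ in $\calE$ and $\calA$ form the sets $\calE_i$ and $\calA_i$, and $\calA_i^c=\calE_i\setminus\calA_i$. The operator norm is $\|\cdot\|_2$. We put $\sk(B)=(B-B^\top)/2$, and $u(B)=B/\|B\|_F$ for $B\ne0$. If $R^\star\in\so(d)$ minimizes $\|X-X^\star R\|_F$, then
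\[
\dist(X,X^\star)=\|X-X^\star R^\star\|_F,\qquad
\dist_\infty(X,X^\star)=\max_i\|X_i-X_i^\star R^\star\|_F.
\]
As in \cite{LLS}, the dimension $d$ is fixed. The symbol $\calO(t)$ denotes a number or a $d\times d$ matrix of norm at most $Ct$, where $C$ depends on $d$ \emph{only}.

\section{Algorithm and Setup}

\subsection{The ReSync Algorithm}

\textbf{Initialization.}
The procedure $\SpectrIn$ takes $d$ leading orthonormal eigenvectors of $Y=(Y_{ij})\in\R^{nd\times nd}$ and multiplies them by $\sqrt n$ to form $\Phi\in\R^{nd\times d}$. Negating the last column of $\Phi$ gives a second candidate $\Psi$. The candidate nearer to $\so(d)^n$ in Frobenius norm is selected, and its blockwise projection onto $\so(d)$ is $X^0$.

\medskip\noindent\textbf{Riemannian subgradient update.}
By the chain rule, a subgradient of $f$ at $X$ has blocks $2\sum_{j\in\calE_i}U_{ij}X_j$, where
\[
U_{ji}=U_{ij}^\top,\qquad \|U_{ij}\|_F\le1,\qquad
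U_{ij}=u(X_iX_j^\top-Y_{ij})\ \text{ if }X_iX_j^\top\ne Y_{ij}.
\]
Any such choice is allowed. (As in \cite[Corollary 1]{LLS}, the $n$ blocks belong to one subgradient of $f$. This matters only when a residual vanishes.) The projection onto the tangent space at $X_i$ is $B\mapsto\sk(BX_i^\top)X_i$. An update with step size $\mu$ is therefore
\begin{equation}\label{eq:update}
X_i^+=\Qr\Big(X_i-2\mu\sum_{j\in\calE_i}G_{ij}\Big),\qquad
G_{ij}=\sk(U_{ij}X_jX_i^\top)X_i,
\end{equation}
where $\Qr$ is the orthogonal factor of the QR decomposition whose triangular factor has positive diagonal. $\ReSync$ obtains $X^{k+1}\in\so(d)^n$ from $X^k$ by applying \eqref{eq:update} with $\mu=\mu_k$.

\subsection{RCM Setup and Concentration}

Independently for each $i<j$, the pair is correctly observed with probability $pq$, carries a Haar-distributed outlier with probability $(1-p)q$, and is missing otherwise. We set $Y_{ji}=Y_{ij}^\top$ and $Y_{ii}=0$.

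The substitution $X_i\mapsto X_i^{\star\top}X_i$, $Y_{ij}\mapsto X_i^{\star\top}Y_{ij}X_j^\star$ preserves this model and both distances. It also commutes with the algorithm, since $\Qr$ and the projection onto $\so(d)$ commute with left multiplication by a rotation. Hence \emph{we assume in all proofs, and in Theorems~\ref{thm:init}--\ref{thm:contraction}, that $X_i^\star=I$ for every $i$}. Put
\[
J=(I;\dots;I),\qquad m=npq,\qquad \epsilon=\sqrt{\frac{\log n}{np^2q}},\qquad\text{so that}\quad \epsilon m=\sqrt{nq\log n}.
\]
Each column of an outlier is uniform on the sphere, so $\E Y_{ij}=pqI$ for $i\ne j$. Let $W=Y-\E Y$. Let $L$ be the Laplacian of the graph $\calA$. Its mean is $m\Pi$, where $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^\top$.

\begin{lem}[concentration]\label{lem:conc}
Suppose that $\epsilon\le1$. Each of the following holds with probability at least $1-n^{-2}$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
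\item $\sum_j(Z_j-\E Z_j)=\calO(\epsilon m)$, for any given family of at most $n$ independent random scalars or $d\times d$ matrices with $\|Z_j\|_2\le1$ and $\Pr(Z_j\ne0)\le q$;
\item $\|W\|_2=\calO(\epsilon m)$;
\item $\|L-m\Pi\|_2=\calO(\epsilon m)$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} concerns independent centered $s\times s$ matrices $S_l$ with $\|S_l\|_2\le b$. If $\sum_l\E S_lS_l^\top$ and $\sum_l\E S_l^\top S_l$ have operator norm at most $v$, it gives
\[
\Pr\Big(\Big\|\sum_lS_l\Big\|_2\ge t\Big)\le 2s\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
In (b) and (c), use one summand for each pair $i<j$. In all three cases $s\le nd$, and we can take $b=2$ and $v=2nq$. Indeed, the variance matrices are at most $nqI$ in (a) and (b), and the variance matrix in (c) is $2(1-pq)m\Pi$. Since $\epsilon m\le nq$, it suffices to take $t=C\epsilon m$ with $C=C(d)$ large.
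\end{proof}

\section{Main Results}

The following is \cite[Theorem 1]{LLS}, with its unspecified constants expressed through one small constant $\eta$.

\begin{thm}[overall]\label{thm:main}
There is $\eta_d>0$, depending only on $d$, such that the following holds under the $\RCM$ for every $\eta\in(0,\eta_d]$. Assume that
\[
p^7q^2\ge\eta^{-6}\,\frac{\log n}{n},
\]
and run $\ReSync$ with $\mu_k=\mu_0\gamma^k$, where $\mu_0=\frac{\eta^2p^2}{8n}$ and $\gamma=1-\frac{pq}{16}$. Then, with probability at least $1-\calO(1/n)$,
\[
\dist(X^k,X^\star)\le\xi_0\gamma^k\quad\text{and}\quad\dist_\infty(X^k,X^\star)\le\delta_0\gamma^k\qquad\text{for all }k\ge0,
\]
where $\xi_0=2\eta^2\sqrt{np^5q}$ and $\delta_0=2\eta^2p^2$.
\end{thm}

We state the three steps in turn and then combine them. Their full proofs are in the appendices.

\subsection{Analysis of SpectrIn by a Finite Expansion}

\begin{thm}[initialization]\label{thm:init}
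Assume that $\epsilon\le c\,p\sqrt q$ for a sufficiently small $c=c(d)>0$. With probability at least $1-\calO(1/n)$, there is $R\in\so(d)$ such that $\max_i\|X_i^0-R\|_F=\calO(\epsilon)$.
\end{thm}

\noindent\textbf{Proof outline of Theorem~\ref{thm:init}.}
The eigenvector equation expresses $\Phi$ through $J$, $WJ$, $W^2J$, and a remainder containing $W^3$. The blocks of $WJ$ and $W^2J$ are explicit sums, which Lemma~\ref{lem:conc} controls. The assumption, which reads $p^4q^2=\Omega(\log n/n)$, lets us bound the remainder by norms alone. See Appendix~\ref{app:init}.

\subsection{Reduction to Euclidean Consensus}

For $X,X^+\in\R^{nd\times d}$, we call $X\mapsto X^+$ a \emph{consensus step of length $h$ with disturbance $\theta$} if
\begin{equation}\label{eq:consensus}
X_i^+=X_i-h\Big(\frac1m\sum_{j\in\calA_i}V_{ij}+\Delta_i\Big),\qquad\|\Delta_i\|_F\le\theta\qquad(1\le i\le n),
\end{equation}
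where $V_{ji}=-V_{ij}$, $\|V_{ij}\|_F\le1$, and $V_{ij}=u(X_i-X_j)$ whenever $X_i\ne X_j$. Thus each node is pulled with equal force toward each of its neighbors in $\calA$. The $\Delta_i$ may depend on $X$ and on the data in any way.

\begin{thm}[reduction]\label{thm:reduction}
Assume that $\epsilon\le\eta\le\frac12$, and let $r_0=\eta^2p^2$. With probability at least $1-\calO(1/n)$, the following holds simultaneously for all $X\in\so(d)^n$ with $\max_i\|X_i-\overline X\|_F\le r_0$. Every update \eqref{eq:update} with $h:=2m\mu\in(0,r_0]$ is a consensus step of length $h$ with disturbance $\calO(\eta)$.
\end{thm}

\noindent\textbf{Proof outline of Theorem~\ref{thm:reduction}.}
On a correct edge, $G_{ij}$ is within $r_0$ of $V_{ij}$. On an outlier edge, $G_{ij}X_i^\top$ is close to a centered random matrix, and neither this matrix nor the error bound depends on $X$. The retraction costs $\calO(h^2)$. See Appendix~\ref{app:reduction}.

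\subsection{Convergence Analysis and Proof of Theorem~\ref{thm:main}}

For $r>0$, define
\[
\calN(r)=\Big\{X\in\R^{nd\times d}:\ \max_i\|X_i-\overline X\|_F\le r,\quad\sum_i\|X_i-\overline X\|_F^2\le\tfrac27mr^2\Big\}.
\]
The next statement is deterministic.

\begin{thm}[contraction]\label{thm:contraction}
Let $\theta=10^{-3}$, and assume that $n\ge1/\theta$ and $\|L-m\Pi\|_2\le\theta m$. Then every consensus step of length $pqr/4$ with disturbance $\theta$ takes $\calN(r)$ into $\calN(\gamma r)$, where $\gamma=1-\frac{pq}{16}$.
\end{thm}

\noindent\textbf{Proof outline of Theorem~\ref{thm:contraction}.}
Each constraint in $\calN(r)$ makes the other one contract. Expansion of the graph reduces the sum of squared errors in proportion to the sum of errors, and the first constraint compares these two sums. The second constraint says that the neighbors of any node are, on average, close to the mean, so they pull a distant node inward. See Appendix~\ref{app:contraction}.

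\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Put $r_k=\eta^2p^2\gamma^k$. The sampling condition is equivalent to
\begin{equation}\label{eq:eps}
\epsilon\le\eta\,r_0\sqrt{pq}.
\end{equation}
If $\eta_d$ is small enough, this gives $n\ge10^3$ and the assumptions of Lemma~\ref{lem:conc}(c) and Theorems~\ref{thm:init} and~\ref{thm:reduction}. Their conclusions hold together with probability $1-\calO(1/n)$, and we work on that event. After decreasing $\eta_d$, we have $\|L-m\Pi\|_2\le10^{-3}m$, the disturbance in Theorem~\ref{thm:reduction} is at most $10^{-3}$, and
\[
\max_i\|X_i^0-\overline{X^0}\|_F=\calO(\epsilon)\le\tfrac12r_0\sqrt{pq}.
\]
The last bound implies $X^0\in\calN(r_0)$. If $X^k\in\calN(r_k)$, then by Theorem~\ref{thm:reduction} the next update is a consensus step of length $2m\mu_k=pqr_k/4$. Theorem~\ref{thm:contraction} gives $X^{k+1}\in\calN(r_{k+1})$. Hence $X^k\in\calN(r_k)$ for all $k$.

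Finally, let $X=X^k$. Since $\sum_i\|X_i-R\|_F^2=\sum_i\|X_i-\overline X\|_F^2+n\|\overline X-R\|_F^2$, the optimal $R^\star$ is a rotation nearest to $\overline X$. Each $X_i$ is itself a rotation, so
\[
\|X_i-R^\star\|_F\le\|X_i-\overline X\|_F+\|\overline X-R^\star\|_F\le2\|X_i-\overline X\|_F.
\]
Therefore $\dist_\infty(X^k,X^\star)\le2r_k=\delta_0\gamma^k$ and $\dist(X^k,X^\star)\le2\sqrt m\,r_k=\xi_0\gamma^k$. \qed

\section{Conclusion and Discussions on Limitations}

Near the ground truth, $\ReSync$ is a disturbed consensus iteration on an expander, and this accounts for its linear convergence.

The proof gives a little more when $d\ge3$. The choice $r_0=\eta^2p^2$ is needed only for the bound $\E\,\omega(O)=\calO(\eta p)$ in \eqref{eq:omega}; elsewhere $r_0\le\eta p$ suffices. For $d\ge3$, the compact manifold $\so(d)$ has dimension at least three, so $\E\|I-O\|_F^{-1}<\infty$ and $\E\,\omega(O)=\calO(r_0)$. We may then take $r_0=\eta p$, and \eqref{eq:eps} becomes $p^5q^2\ge\eta^{-4}\log n/n$. Under this weaker condition, the conclusion of Theorem~\ref{thm:main} holds with the same $\gamma$ and with $\mu_0=r_0/(8n)$, $\delta_0=2r_0$, and $\xi_0=2\sqrt m\,r_0$.

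\medskip\noindent\textbf{Limitations.}
Our route bypasses two intermediate results of \cite{LLS} and does not reprove them. These are the weak sharpness of $f$ and the initialization bound in the full range $p^2q=\Omega(\log n/n)$. Like the original theorem, ours assumes uniform outliers and no additive noise.

\begin{thebibliography}{10}
\bibitem{BBJ} W.~Ben-Ameur, P.~Bianchi, and J.~Jakubowicz. Robust consensus in distributed networks using total variation. arXiv:1309.7264, 2013.
\bibitem{EBW} J.~Eldridge, M.~Belkin, and Y.~Wang. Unperturbed: spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}, 2018. arXiv:1706.06516.
\bibitem{Goffin} J.-L.~Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13:329--347, 1977.
\bibitem{Ling} S.~Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. \emph{Applied and Computational Harmonic Analysis}, 60, 2022. arXiv:2008.05341.
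\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15:215--245, 1995.
\bibitem{LLS} H.~Liu, X.~Li, and A.~M.-C.~So. ReSync: Riemannian subgradient-based robust rotation synchronization. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.15136.
\bibitem{Tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.
\bibitem{WS} L.~Wang and A.~Singer. Exact and stable recovery of rotations for robust synchronization. \emph{Information and Inference}, 2, 2013. arXiv:1211.2441.
\bibitem{ZYB} J.~Zhang, K.~You, and T.~Ba\c{s}ar. Distributed discrete-time optimization in multi-agent networks using only sign of relative state. arXiv:1709.08360, 2017.
\bibitem{ZB} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM Journal on Optimization}, 28, 2018. arXiv:1703.06605.
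\end{thebibliography}

\appendix

\section{Full Proof of Theorem~\ref{thm:init}}\label{app:init}

\textbf{Bounds on the noise.}
Let $N=W/m$, and let $N_{i\cdot}$ be its $i$-th block row. We claim that, with probability $1-\calO(1/n)$, for all $i$,
\begin{equation}\label{eq:noise}
\|N\|_2=\calO(\epsilon),\quad (NJ)_i=\calO(\epsilon),\quad
\|N_{i\cdot}\|_2=\calO\Big(\frac1{p\sqrt{nq}}\Big),\quad (N^2J)_i=\calO(\epsilon^2).
\end{equation}
We apply Lemma~\ref{lem:conc} $\calO(n)$ times and take a union bound. The first estimate is part (b), and the second is part (a) with $Z_j=Y_{ij}$. Part (a) also gives $|\calE_i|=\calO(nq)$. Hence $\sum_j\|W_{ij}\|_2^2\le2|\calE_i|+2np^2q^2=\calO(nq)$, which gives the third. For the fourth, fix $i$ and write
\[
(W^2J)_i=(W^2)_{ii}+\sum_{j\ne i}W_{ij}B_j,\qquad B_j=\sum_{l\ne i}W_{jl}=(WJ)_j-W_{ji}.
\]
The family $(B_j)_{j\ne i}$ is independent of the $i$-th block row of $Y$. Condition on it and let $b=\max_{j\ne i}\|B_j\|_2$. Part (a) with $Z_j=Y_{ij}B_j/b$ shows that the sum over $j$ is $\calO(\epsilon mb)$; this is trivial if $b=0$. The first two estimates give $b=\calO(\epsilon m)$ and $(W^2)_{ii}=\calO(\epsilon^2m^2)$. This proves \eqref{eq:noise}.

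\medskip\noindent\textbf{The expansion.}
The columns of $\Phi$ are leading eigenvectors of $(Y+pqI)/m=JJ^\top/n+N$. Let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues. Since $JJ^\top/n$ is an orthogonal projection of rank $d$, we have $\Lambda\succeq(1-\|N\|_2)I\succeq\frac12I$. Put $M=J^\top\Phi\Lambda^{-1}/n$, so that $\|M\|_2\le2$. The eigenvector equation is $\Phi=JM+N\Phi\Lambda^{-1}$. Substituting it into itself twice gives
\[
\Phi=JM+NJM\Lambda^{-1}+N^2JM\Lambda^{-2}+N^3\Phi\Lambda^{-3}.
\]
The $i$-th block of the last term has operator norm at most
\[
8\|N_{i\cdot}\|_2\|N\|_2^2\sqrt n=\calO\Big(\frac{\epsilon^2}{p\sqrt q}\Big)=\calO(\epsilon).
\]
By \eqref{eq:noise}, it follows that $\Phi_i=M+\calO(\epsilon)$ for all $i$. Then $I=\frac1n\sum_i\Phi_i^\top\Phi_i=M^\top M+\calO(\epsilon)$, so the singular values of $M$ are $1+\calO(\epsilon)$. The orthogonal polar factor $Q$ of $M$ thus satisfies
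\[
\tau:=\max_i\|\Phi_i-Q\|_F=\calO(\epsilon),
\]
and $\tau<1$ when $c$ is small.

\medskip\noindent\textbf{The sign test.}
The blocks of $\Psi$ are within $\tau$ of the matrix $Q'$ obtained by negating the last column of $Q$. Exactly one of $Q,Q'$ is a rotation; call it $R$. The corresponding candidate is within $\tau\sqrt n$ of $\so(d)^n$. An orthogonal matrix of determinant $-1$ has the eigenvalue $-1$, so the two components of $\operatorname{O}(d)$ are at distance at least $2$. The other candidate is therefore at distance at least $(2-\tau)\sqrt n$ from $\so(d)^n$, and it is rejected. Projection moves each block of the selected candidate by at most $\tau$. Hence $\|X_i^0-R\|_F\le2\tau$ for all $i$. \qed

\section{Full Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\textbf{The random event.}
Let $O$ be Haar-distributed, and put $\omega(O)=\min\{1,\,r_0/\|I-O\|_F\}$ and $t=\sqrt{r_0}=\eta p$. With $K=\lceil1/t\rceil\le2/t$, the rotations of a fixed plane by multiples of $2\pi/K$ have mutual distances at least $2\sqrt2\sin(\pi/K)\ge4\sqrt2/K>2t$. The balls of radius $t$ around them are disjoint and have equal Haar measure. Thus $\Pr(\|I-O\|_F\le t)\le t$, and
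\begin{equation}\label{eq:omega}
\E\,\omega(O)\le t+r_0/t=2\eta p.
\end{equation}
Moreover, $\sk(u(I-O))$ has mean zero, because it changes sign under the measure-preserving map $O\mapsto O^\top$. By Lemma~\ref{lem:conc}(a) and $\epsilon\le\eta$, with probability $1-\calO(1/n)$ we have, for all $i$,
\begin{equation}\label{eq:event}
|\calA_i|=\calO(m),\qquad
\sum_{j\in\calA_i^c}\sk(u(I-O_{ij}))=\calO(\eta m),\qquad
\sum_{j\in\calA_i^c}\omega(O_{ij})=\calO(\eta m).
\end{equation}
This event does not involve $X$. Now take any $X$ as in the theorem and write $Z_{ij}=X_jX_i^\top$. Then $\|I-Z_{ij}\|_F=\|X_i-X_j\|_F\le2r_0$. Also $G_{ij}=\sk(U_{ij}Z_{ij})X_i$, where $U_{ij}Z_{ij}=u(I-Y_{ij}Z_{ij})$ unless $Y_{ij}Z_{ij}=I$.

\medskip\noindent\textbf{Correct edges.}
Let $j\in\calA_i$, so that $Y_{ij}=I$. If $X_i=X_j$, put $V_{ij}=G_{ij}=\sk(U_{ij})X_i$. This has norm at most $1$ and changes sign when $i$ and $j$ are exchanged. Otherwise put $V_{ij}=u(X_i-X_j)=u(I-Z_{ij})X_i$. The symmetric part of $I-Z_{ij}$ is $\frac12(I-Z_{ij})^\top(I-Z_{ij})$. In both cases, therefore,
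\begin{equation}\label{eq:inlier}
\|G_{ij}-V_{ij}\|_F\le\tfrac12\|I-Z_{ij}\|_F\le r_0\le\eta.
\end{equation}

\noindent\textbf{Outlier edges.}
For $j\in\calA_i^c$ we have
\begin{equation}\label{eq:outlier}
\|U_{ij}Z_{ij}-u(I-O_{ij})\|_F\le4\,\omega(O_{ij}).
\end{equation}
If $\|I-O_{ij}\|_F\le2r_0$, this holds because the right side is at least $2$. Otherwise, let $A=I-O_{ij}Z_{ij}$ and $B=I-O_{ij}$. Then $\|A-B\|_F\le2r_0<\|B\|_F$, so $A\ne0$, and \eqref{eq:outlier} follows from the elementary bound $\|u(A)-u(B)\|_F\le2\|A-B\|_F/\|B\|_F$.

Taking skew parts in \eqref{eq:outlier} and using \eqref{eq:event}, we get $\sum_{j\in\calA_i^c}G_{ij}=\calO(\eta m)$. Together with \eqref{eq:inlier}, this shows that the tangent step in \eqref{eq:update} is
\[
\Xi_i:=-\frac hm\sum_{j\in\calE_i}G_{ij}=-h\Big(\frac1m\sum_{j\in\calA_i}V_{ij}+\calO(\eta)\Big).
\]
In particular, $\Xi_i=\calO(h)$.

\medskip\noindent\textbf{The retraction.}
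Write the QR decomposition as $X_i+\Xi_i=X_i^+T$. Since $X_i^\top\Xi_i$ is skew-symmetric, $T^\top T=I+\Xi_i^\top\Xi_i$, and $T$ is the Cholesky factor of this matrix. The Cholesky factor is a smooth function of a positive definite matrix, so it is Lipschitz on each set $\{S:I\preceq S\preceq CI\}$. Hence
\[
\|X_i^+-X_i-\Xi_i\|_F=\|I-T\|_F=\calO(h^2)=\calO(\eta h).
\]
This gives \eqref{eq:consensus} with $\Delta_i=\calO(\eta)$. \qed

\section{Full Proof of Theorem~\ref{thm:contraction}}\label{app:contraction}

We regard the blocks as Euclidean vectors $x_i$ and write $\|\cdot\|$ for their norm. After translating and scaling, we may assume that $r=1$ and
\[
\sum_ix_i=0,\qquad\|x_i\|\le1,\qquad\sum_i\|x_i\|^2\le\frac27m,\qquad h=\frac{m}{4n}\le\frac14.
\]
Let $g_i=\frac1m\sum_{j\in\calA_i}V_{ij}$. Antisymmetry gives $\sum_ig_i=0$. The new points, centered at their own mean, are therefore
\[
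y_i=x_i-h(g_i+e_i),\qquad e_i=\Delta_i-\overline\Delta,\qquad\|e_i\|\le2\theta.
\]
Since $\gamma^2=(1-h/4)^2\ge1-h/2$, it suffices to prove
\[
\sum_i\|y_i\|^2\le\frac27m\Big(1-\frac h2\Big)\qquad\text{and}\qquad\max_i\|y_i\|^2\le1-\frac h2.
\]
The diagonal entries of $L-m\Pi$ show that $1-2\theta\le|\calA_i|/m\le1+\theta$.

\subsection{Contraction in Euclidean Norm}

With $\sum_{i\sim j}$ denoting a sum over the unordered edges of $\calA$, we have
\begin{equation}\label{eq:poincare}
\sum_i\langle g_i,x_i\rangle=\frac1m\sum_{i\sim j}\|x_i-x_j\|
\ge\frac{1-\theta}{2n}\sum_{i,j}\|x_i-x_j\|
\ge\frac{1-\theta}2\sum_i\|x_i\|.
\end{equation}
The equality comes from pairing $V_{ij}$ with $V_{ji}$, and the last inequality from $\sum_j(x_i-x_j)=nx_i$. The middle inequality holds for arbitrary points. For scalars $z_i\in\{0,1\}$ it reads $z^\top Lz\ge(1-\theta)m\,z^\top\Pi z$, which follows from the assumption and $L\mathbf 1=0$. It extends to real scalars through $|a-b|=\int_\R|1_{a>s}-1_{b>s}|\,ds$, and then to vectors by averaging over their projections onto a uniformly random direction.

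Next, let $D$ be an oriented node--edge incidence matrix of $\calA$, so that $DD^\top=L$. The family $(mg_i)$ is obtained by applying $D$ to the edge vectors $V_{ij}$. There are at most $(1+\theta)mn/2$ edges, and $\|D\|_2^2=\|L\|_2\le(1+\theta)m$. Thus $\sum_i\|g_i\|^2\le(1+\theta)^2n/2$, and the triangle inequality gives
\[
\sum_i\|g_i+e_i\|^2\le(1+4\theta)^2\,\frac n2.
\]
Expanding the square and using \eqref{eq:poincare}, then $\|x_i\|\ge\|x_i\|^2$ and $nh=m/4$, we obtain
\begin{align*}
\sum_i\|y_i\|^2
&\le\sum_i\|x_i\|^2-(1-5\theta)h\sum_i\|x_i\|+(1+4\theta)^2\frac{nh^2}2\\
&\le\frac27m\Big[1-\Big(1-5\theta-\frac7{16}(1+4\theta)^2\Big)h\Big]
\le\frac27m\Big(1-\frac h2\Big).
\end{align*}

\subsection{Contraction in Infinity Norm}

Every edge satisfies
\begin{equation}\label{eq:twopoint}
\langle V_{ij},x_i\rangle\ge2\big(\|x_i\|^2-\|x_j\|^2\big)-1.
\end{equation}
Indeed, if $\|x_i\|\le\|x_j\|$, the right side is at most $-1$. Otherwise $V_{ij}$ is the unit vector along $x_i-x_j$, and $t=\langle V_{ij},x_i\rangle$ lies in $[0,1]$. The two points have the same component orthogonal to $V_{ij}$, so $\|x_i\|^2-\|x_j\|^2\le t^2$. Now \eqref{eq:twopoint} follows from $2t^2-1\le t$.

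Summing \eqref{eq:twopoint} over $j\in\calA_i$ and using $\sum_j\|x_j\|^2\le\frac27m$ gives
\[
\langle g_i+e_i,x_i\rangle\ge\frac{|\calA_i|}m\big(2\|x_i\|^2-1\big)-\frac47-2\theta\ge2\|x_i\|^2-\frac{11}7-4\theta.
\]
Since $\|g_i+e_i\|\le1+3\theta$, $\|x_i\|\le1$, and $h\le\frac14$, we conclude that
\begin{align*}
\|y_i\|^2
&\le(1-4h)\|x_i\|^2+\Big(\frac{22}7+8\theta\Big)h+(1+3\theta)^2h^2\\
&\le1-\Big(\frac67-8\theta-\frac{(1+3\theta)^2}4\Big)h
\le1-\frac h2.
\end{align*}
Both bounds hold, so $X^+\in\calN(\gamma r)$. \qed

\end{document}
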